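# The price of unknown smoothness in pointwise nonparametric regression with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruppert's empirical-bias bandwidth selector assumes nothing about the design, and he suggested extending it to choose the degree of the local polynomial too. A sharp limit for all such procedures is found here. A regression function, or one of its derivatives, is estimated at a point from $n$ observations with standard normal errors. The function is bounded by 1 and lies in a Hölder class with unknown exponent in $[a,b]$ and unknown constant in $(0,1]$. The price of not knowing the class is the best attainable worst-case ratio of mean square error to the minimax risk of the class on the same design.

On a regular grid the price is at most logarithmic. Its maximum over designs is shown to have exact order $\log n+n^{\gamma}$, with $\gamma$ explicit in every dimension. With one predictor, $\gamma>0$ exactly when an integer lies strictly between $a$ and $b$. With several predictors, $\gamma>0$ exactly when $b>\max(a,1)$, and $\gamma=1/2$ as soon as the classes call for two different degrees. Whenever $\gamma>0$, some power of $n$ is also paid, along a subsequence, under sampling from one fixed bounded design density. These powers arise only if the Hölder constant is allowed to be small.

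*Key words and phrases.* Adaptive estimation, degenerate design, degree selection, derivative estimation, local regression, modulus of continuity.

*Short title.* The price of unknown smoothness.

## 1 Introduction

Let $X_1,\dots,X_n$ be fixed points of $D=[-1,1]^d$, not necessarily distinct, and suppose that we observe
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the $\epsilon_i$ are independent $N(0,1)$. The target is $Tm=\partial^{k}m(x)$, where $x\in D$ and $k$ is a multi-index of order $K\ge0$. For a random design, all risks are conditional on the $X_i$.

A local polynomial estimate of $Tm$ requires a bandwidth and a degree. The empirical-bias bandwidth selector (EBBS) of Ruppert (1995) chooses the bandwidth from the exact conditional variance and an empirical estimate of bias. It can therefore be run on irregular designs, in any dimension and for any derivative. In his section 5.1, Ruppert proposes letting the same method choose the degree and a ridge parameter. We ask how well this, or any other method, can succeed when nothing is assumed about the design.

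A statistician who knew how smooth $m$ is could make these choices without looking at the responses, so we take that statistician as the benchmark. For $s>0$ let $q(s)=\lceil s\rceil-1$, the degree that suits smoothness $s$, and put
$$|m|_s=\max_{|\alpha|=q(s)}\ \sup_{u\ne v\in D}\frac{|\partial^\alpha m(u)-\partial^\alpha m(v)|}{|u-v|^{s-q(s)}},$$
$$\Sigma(s,L)=\{m\in C^{q(s)}(D):\ \sup_D|m|\le1,\ |m|_s\le L\}.$$
A small $L$ means that $m$ is nearly a polynomial of degree $q(s)$, which is the situation in which one hopes to gain by lowering the degree. Let $R(s,L)$ be the minimax mean square error (MSE) for $Tm$ over $\Sigma(s,L)$ on the given design. Fix $K<a\le b$. The *price* of not knowing $(s,L)$ is
$$\Pi(X,x)=\inf_{\widehat T}\ \sup_{a\le s\le b,\ 0<L\le1}\ \sup_{m\in\Sigma(s,L)}\frac{E_m(\widehat T-Tm)^2}{R(s,L)},\tag{2}$$
where the infimum is over all estimators.

Write $p=q(b)$ for the highest degree in play. We prove that the supremum of (2) over designs and points has exact order $\log n+n^\gamma$, where
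$$\gamma=\begin{cases}
0,& b\le1,\ \text{ or }\ d=1\text{ and }a\ge p,\\[2pt]
(p-a)/(2p-a),& d=1,\ a<p,\\[2pt]
(b-a)/(2b),& d\ge2,\ 1\le p<a,\\[2pt]
1/2,& d\ge2,\ a\le p.
\end{cases}\tag{3}$$
This has the following consequences.

1. With one predictor, the price is at most logarithmic on every design if and only if $[a,b]$ lies between two consecutive integers.
2. With several predictors and $b>\max(a,1)$, the worst-case price is a power of $n$, even when the degree is not in doubt.
3. The price never exceeds a constant times $\sqrt n$.

A three-point design shows what can go wrong. Let $d=2$ and $\theta=n^{-1/4}$. Place a third of the observations at each of $(-1,0)$, $(1,0)$ and $(0,\theta)$, and estimate $m(0,1)$. The sample mean has MSE $O(n^{-1/2})$ throughout $\Sigma(1,\theta)$. The least-squares plane has MSE $O(n^{-1/2})$ throughout $\Sigma(2,\theta^2)$. But the first class contains $\theta(1-|u_1|)$ and the second contains $u_2$. These functions agree on the design and differ by $1-\theta$ at the target. Each degree is accurate on its own class, and the data cannot say which to use.

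Lepski (1990) and Brown and Low (1996) showed that pointwise adaptation has a logarithmic cost. On a regular grid no more is lost, since one can fit the highest degree and select only the bandwidth (Goldenshluger and Nemirovski 1997). Fan and Gijbels (1995) proposed a data-based choice of degree. For irregular designs, the closest work is that of Gaïffas (2005), who obtains a logarithmic cost for univariate design densities that vary regularly at $x$. His bound for a general design contains the reciprocal of the smallest eigenvalue of a local Gram matrix, so it does not determine (2). Schmidt-Hieber and Zamolodtchikov (2024) obtain local rates for Lipschitz functions under a doubling condition on the design.

Our tools are the modulus of continuity of Donoho (1994) and the between-class modulus of Cai and Low (2005). The latter governs adaptation between convex classes, and it can be much larger than the separate moduli when the classes are not nested. The reduction in section 2 follows those papers. The new results are a bound on the between-class modulus of two Hölder classes that holds for every design (section 3), and designs that attain it (section 4).

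## 2 The algorithm

Throughout, $C$ and $c$ are positive constants that depend only on $a$, $b$ and $d$. We write
$$\mathbf m=(m(X_1),\dots,m(X_n))^t,\qquad \|m\|_n=|\mathbf m|,\qquad \|m\|_S=\sup_S|m|,$$
where $|\cdot|$ is the Euclidean norm and $S$ is a set. When $m$ is regarded as having smoothness $s$, $J_vm$ denotes its Taylor polynomial of degree $q(s)$ at $v$. Thus $TJ_xm=Tm$, and
$$|\partial^\alpha(m-J_vm)(u)|\le C|m|_s|u-v|^{s-|\alpha|},\qquad |\alpha|\le q(s).\tag{4}$$
We also fix a $C^\infty$ function $\phi:\mathbb R^d\to[0,1]$ that equals 1 on $[-1/4,1/4]^d$ and vanishes outside $(-1/2,1/2)^d$.

### 2.1 Bias and variance of linear estimates

Let $F$ be a convex, symmetric class on which $T$ is bounded. Define
$$\omega(F,\lambda)=\sup\{Tm:\ m\in F,\ \|m\|_n\le\lambda\},\qquad \omega(F)=\omega(F,1).$$
Writing $BF=\{Bm:m\in F\}$, we have for $B>0$
$$v\in BF\ \text{ and }\ \|v\|_n\le B\quad\Longrightarrow\quad|Tv|\le B\,\omega(F).\tag{5}$$
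We also use the usual two-point bound: for any estimator and any functions $f,g$,
$$\max_{m\in\{f,g\}}E_m(\widehat T-Tm)^2\ge\tfrac14(Tf-Tg)^2\,\Phi(-\|f-g\|_n/2),\tag{6}$$
where $\Phi$ is the standard normal distribution function. The next lemma is a form of a result of Donoho (1994).

**Lemma 1** *For each $\lambda>0$ there is $w\in\mathbb R^n$ such that*
$$\lambda|w|+\sup_{m\in F}|w^t\mathbf m-Tm|\le\omega(F,\lambda).$$
*The minimax MSE over $F$ lies between $\Phi(-1)\,\omega(F)^2$ and $\omega(F)^2$.*

*Proof.* The function $y\mapsto\sup\{Tm:m\in F,\ |\mathbf m-y|\le\lambda\}$ is concave and finite near $0$. Let $w$ be a supergradient at $0$. Then $Tm\le\omega(F,\lambda)+w^t(\mathbf m-z)$ for all $m\in F$ and $|z|\le\lambda$. Optimizing over $z$ and using symmetry gives the first claim. With $\lambda=1$, the estimate $w^tY$ has MSE at most $\omega(F)^2$. For the lower bound, apply (6) to $m$ and $-m$. ∎

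### 2.2 A grid of classes

We need some standard facts about Hölder classes, with constants uniform in the exponents.

**Lemma 2** *Let $a\le s\le t\le b$.*

*(i) If $m\in\Sigma(t,1)$, then its derivatives of order at most $q(t)$ are bounded by $C$, and $|m|_s\le C$. If $q(s)=q(t)$, then $|m|_s\le C|m|_t$.*

*(ii) If $|m|_s\le L$ and $0<\eta\le1$, there is a smooth function $m_\eta$ with $Tm_\eta=Tm$ and*
$$\|\partial^\alpha(m-m_\eta)\|_D\le CL\eta^{s-|\alpha|}\quad(|\alpha|\le q(s)),$$
$$\|\partial^\alpha m_\eta\|_D\le CL\eta^{s-|\alpha|}\quad(q(s)<|\alpha|\le p+1).$$
*If $q(s)=q(t)$, then also $|m_\eta|_t\le CL\eta^{s-t}$.*

*Proof.* (i) By (4), every $J_vm$ is bounded by $C$ on $D$, so its coefficients are bounded. The statements about $|m|_s$ follow because $D$ is convex and bounded.

(ii) We patch Taylor polynomials together as in Whitney's extension theorem. Take a smooth $\psi$ with compact support in $(-1,1)^d$ and $\sum_{j\in\mathbb Z^d}\psi(\cdot-j)=1$. Let $v_j$ be the point of $D$ nearest to $x+\eta j$, and set
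$$m_\eta(u)=\sum_j\psi\{(u-x)/\eta-j\}\,J_{v_j}m(u).$$
Near $x$ this equals $J_xm$, so $Tm_\eta=Tm$.

Fix $u\in D$. At most $2^d$ terms are nonzero near $u$, and for these $|u-v_j|\le C\eta$. By (4), $|\partial^\alpha(J_{v_j}m-J_um)(u)|\le CL\eta^{s-|\alpha|}$ for every $\alpha$. Leibniz's rule gives the same bound for $\partial^\alpha(m_\eta-J_um)(u)$ when $|\alpha|\le p+1$. This proves both displays.

For the last claim, bound the increment of a derivative of order $q(s)$ between $u$ and $v$. Use the second display when $|u-v|\le\eta$, and the first display together with $|m|_s\le L$ otherwise. ∎

By part (i), $|Tm|\le C_0$ on all of our classes, for a constant $C_0$. Each class contains $cn^{-1/2}(u-x)^k$, so Lemma 1 gives
$$R(s,L)\ge c/n.\tag{7}$$

Round $(s,L)$ up to $s'=\min(b,\lceil ns\rceil/n)$ and $L'=\lceil nL\rceil/n$, and note that $q(s')=q(s)$. This produces at most $Cn^2$ *grid classes* $\Sigma(s',L')$.

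**Lemma 3** *Let $F=\Sigma(s,L)$ and $F'=\Sigma(s',L')$. Then $\omega(F')\le C\omega(F)$. There is a constant $C_1$ such that, for all $m\in F$ and $w\in\mathbb R^n$,*
$$|w^t\mathbf m-Tm|\le C_1\Big(|w|+\sup_{v\in F'}|w^t\mathbf v-Tv|\Big).$$

*Proof.* If $L\ge1/n$, then $F'\subset CF$ by Lemma 2(i). If $L<1/n$, every $v\in F'$ is uniformly within $C/n$ of $J_xv$, which belongs to $CF$. In both cases (5) gives the first claim.

For the second, take $\eta=n^{-1/(2a)}$ in Lemma 2(ii). Then $\|m-m_\eta\|_n\le C$ and $Tm_\eta=Tm$. Also $m_\eta\in CF'$, because $\eta^{s-s'}\le\eta^{-1/n}\le C$. ∎

### 2.3 Selecting a class

Let $n\ge2$ and $\lambda_n=(10\log n)^{1/2}$. The following is a Lepski-type rule with pairwise comparisons, in the manner of Cai and Low (2005) and Goldenshluger and Lepski (2008).

1. List the grid classes $F_1,F_2,\dots$ in nondecreasing order of $\omega(F_i)$.
2. For each pair $i,j$, take $w_{ij}=w_{ji}$ from Lemma 1, applied to $F_i+F_j=\{f+g:f\in F_i,\ g\in F_j\}$ with $\lambda=\lambda_n$. Put $\widehat T_{ij}=w_{ij}^tY$ and $\tau_{ij}=(C_1+1)\,\omega(F_i+F_j,\lambda_n)$.
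3. Let $\hat\imath$ be the smallest $i$ such that $|\widehat T_{ii}-\widehat T_{ij}|\le\tau_{ii}+\tau_{ij}$ for all $j>i$.
4. Let $\widehat T$ be $\widehat T_{\hat\imath\hat\imath}$, truncated to $[-C_0,C_0]$.

Suppose that $m\in\Sigma(s,L)$ and that this class is rounded to $F_l$. With probability at least $1-Cn^4e^{-\lambda_n^2/2}=1-C/n$, we have $|w_{ij}^t\epsilon|\le\lambda_n|w_{ij}|$ for all pairs. On this event Lemmas 1 and 3 give $|\widehat T_{lj}-Tm|\le\tau_{lj}$ for every $j$. Hence $l$ passes the test in step 3, so $\hat\imath\le l$ and
$$|\widehat T_{\hat\imath\hat\imath}-Tm|\le|\widehat T_{\hat\imath\hat\imath}-\widehat T_{\hat\imath l}|+|\widehat T_{\hat\imath l}-Tm|\le\tau_{\hat\imath\hat\imath}+2\tau_{\hat\imath l}.$$
Off the event, the error of $\widehat T$ is at most $2C_0$. Therefore
$$E_m(\widehat T-Tm)^2\le C\max_{i,j\le l}\omega(F_i+F_j,\lambda_n)^2+C/n.\tag{8}$$

## 3 Theory of the Price of Selection

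Recall that the model is (1), that $K<a\le b$, and that $\gamma$ is given by (3).

**Theorem 1** *For all $n\ge2$,*
$$c\,(\log n+n^\gamma)\le\sup_{X_1,\dots,X_n,\,x\in D}\Pi(X,x)\le C\,(\log n+n^\gamma).$$
*The estimator of section 2.3 attains the upper bound. The lower bound already holds with $x=0$ and with $s$ restricted to $\{a,b\}$.*

The lower bound is proved in section 4. The upper bound rests on the following inequality.

**Theorem 2** *Let $F=\Sigma(s,L)$ and $G=\Sigma(t,M)$, where $a\le s\le t\le b$ and $L,M\in(0,1]$. For every design, every $x\in D$ and every $\lambda\ge1$,*
$$\omega(F+G,\lambda)\le C\,(\lambda+n^{\gamma/2})\max\{\omega(F),\omega(G)\}.$$

Given Theorem 2, the right side of (8) is at most $C(\log n+n^\gamma)\,\omega(F_l)^2+C/n$. By Lemmas 1 and 3 and (7), this is at most $C(\log n+n^\gamma)R(s,L)$, as Theorem 1 requires.

To prove Theorem 2, write $\bar\omega=\max\{\omega(F),\omega(G)\}$. Let $m=f+g$ with $f\in F$, $g\in G$ and $\|m\|_n\le\lambda$. We must bound $|Tm|$.

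### 3.1 Several predictors

*The case $b\le1$.* Here $K=0$, and we may assume that $y=m(x)>0$. Note that $y\le2$. The sets $\{u:L|u-x|^s\le y/4\}$ and $\{u:M|u-x|^t\le y/4\}$ are concentric balls. Suppose that the first is the smaller; the other case is symmetric. At points of $D$ in this ball, $m\ge y/2$. So the function $v(u)=(y/4-L|u-x|^s)_+$, which belongs to $F$, satisfies $0\le v\le|m|$. By (5), $y/4\le\lambda\bar\omega$.

*The case $1\le p<a$.* Now $q(s)=q(t)$. Put $\eta=n^{-1/(2t)}$ and $A=n^{(t-s)/(4t)}$, so that
$$\eta^{s-t}=\sqrt n\,\eta^s=A^2\le n^\gamma.$$
If $M\le AL$, then $m\in CAF$ by Lemma 2(i). Otherwise $L<M/A\le1/A$, and Lemma 2(ii) gives
$$|f_\eta|_t\le CLA^2\le CAM,\qquad\|f-f_\eta\|_n\le CLA^2\le CA.$$
Then $f_\eta+g$ belongs to $CAG$, has design norm at most $\lambda+CA$, and has the same value of $T$ as $m$. Either way, (5) gives $|Tm|\le C(\lambda+A)\bar\omega$.

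*The case $a\le p$.* Put $A=n^{1/4}$. If $L\ge1/A$, then $m\in CAF$ by Lemma 2(i). Otherwise $\|f-J_xf\|_n\le C\sqrt nL\le CA$, and $J_xf+g\in CG$ because $q(s)\le q(t)$. Again (5) gives $|Tm|\le C(\lambda+A)\bar\omega$.

### 3.2 One predictor

On the line one can do better, because a polynomial has only finitely many zeros and one can interpolate at all of them.

**Lemma 4** *Let $I$ be a compact interval of length $|I|>0$, and let $q\le p$. Suppose that $v\in C^q(I)$ and $|I|^j\|v^{(j)}\|_I\le B$ for $0\le j\le q$. For every nonzero polynomial $P$ of degree at most $q$, there is a polynomial $Q$ of degree at most $q$ such that*
$$\|Q\|_I\le CB\qquad\text{and}\qquad|v-Q|\le CB\,|P|/\|P\|_I\ \text{ on }I.$$

*Proof.* Rescale so that $I=[-1,1]$. Let $\zeta_1,\dots,\zeta_r$ be the complex zeros of $P$, with multiplicity, and let $z_j$ be the point of $I$ nearest to $\zeta_j$. For $u\in I$,
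$$|u-z_j|\le6\,|u-\zeta_j|\big/\max_{y\in I}|y-\zeta_j|.$$
Indeed, if $|z_j-\zeta_j|\le1$, then the maximum is at most 3 and $|u-z_j|\le|u-\zeta_j|$. Otherwise the ratio is at least $1/3$, while $|u-z_j|\le2$. Multiplying these inequalities gives $\prod_j|u-z_j|\le6^r|P(u)|/\|P\|_I$.

Let $Q$ be the Hermite interpolant of $v$ at $z_1,\dots,z_r$, with $Q=0$ if $r=0$. Divided differences of $v$ of order at most $q$ are bounded by $CB$. Newton's formula and its remainder therefore give $\|Q\|_I\le CB$ and $|v(u)-Q(u)|\le CB\prod_j|u-z_j|$. ∎

We now prove Theorem 2 for $d=1$. Let $q=q(t)$. If $s>q$, put $A=1$. If $s\le q$, put $\eta=n^{-1/(4q-2s)}$ and $A=\eta^{s-q}$. In the latter case
$$\sqrt n\,\eta^s=A^2=n^{(q-s)/(2q-s)}\le n^\gamma,\tag{9}$$
since $s/q\ge a/p$. If $L>1/A$, then $m\in CAF$ by Lemma 2(i), and (5) finishes the proof. So assume that $L\le1/A$.

The plan is to choose a bandwidth and, within its window, to split $m$ into three parts that are each small on the design.

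*Step 1: a local norm.* For $0<h\le4$ let $I=D\cap[x-h,x+h]$, so that $h/2\le|I|\le2h$. Define
$$W_h(u)=\min\{1,\ 2(1-|u-x|/h)_+\},$$
$$\|v\|_{(h)}^2=\sum_iW_h(X_i)v(X_i)^2+\int_DW_h(u)v(u)^2\,du.$$
This is the norm of a local least-squares fit with a ridge term. Write $|v|_{s,I}$ for the Hölder seminorm on $I$. We claim that
$$\|v\|_I\le BLh^s,\quad|v|_{s,I}\le BL,\quad\|v\|_{(h)}\le B\quad\Longrightarrow\quad|Tv|\le CB\bar\omega.\tag{10}$$
Lemma 2(i), rescaled to $I$, gives $\|v^{(j)}\|_I\le CBLh^{s-j}$ for $j\le q(s)$. By Leibniz's rule, $\phi\{(\cdot-x)/h\}v$, extended by zero, belongs to $CBF$. Its design norm is at most $\|v\|_{(h)}$, and it equals $v$ near $x$. So (10) follows from (5). The same statement holds with $(t,M)$ in place of $(s,L)$.

We also note that $|Q|_{s,I}\le Ch^{-s}\|Q\|_I$ for polynomials $Q$ of degree at most $p$, by Markov's inequality.

*Step 2: the bandwidth.* Let
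$$N(h)=\max\{\|P\|_I:\ \deg P\le q,\ \|P\|_{(h)}\le1\},\qquad\ell(h)=Lh^s+Mh^t.$$
Because of the ridge term, the Gram matrix of $\|\cdot\|_{(h)}$ on these polynomials is positive definite. It is also continuous in $h$, so $N$ is finite and continuous. Constant polynomials show that $N(h)\ge(n+2)^{-1/2}$, whereas $\ell(h)\to0$ as $h\to0$.

If $N(4)>\ell(4)$, take $h=4$. Otherwise take $h\in(0,4]$ with $N(h)=\ell(h)$. In both cases $N(h)\ge\ell(h)$, and
$$|TQ|\le C\bar\omega\,\|Q\|_{(h)}\qquad\text{whenever }\deg Q\le q.\tag{11}$$
To prove (11), let $\|Q\|_{(h)}=1$. In the first case $W_h=1$ on $D$, so $\|Q\|_n\le1$ and $\int_DQ^2\le1$. Hence $Q\in CG$, and (5) applies. In the second case $\|Q\|_I\le2\max(Lh^s,Mh^t)$, and one of the two versions of (10) applies.

Fix a polynomial $P$ attaining $N(h)$, so that $\|P\|_{(h)}\le1$ and $\|P\|_I\ge\ell(h)$.

*Step 3: the splitting.* Apply Lemma 4 to $g-J_xg$ with $B=CMh^t$, and call the resulting polynomial $Q_2$. The function $e_2=g-J_xg-Q_2$ satisfies $|e_2|\le C|P|$ on $I$. Thus
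$$\|e_2\|_I\le CMh^t,\qquad|e_2|_{t,I}\le CM,\qquad\|e_2\|_{(h)}\le C.$$
We next find $e_1=f-J_xf-Q_1$, with $\deg Q_1\le q$, such that
$$\|e_1\|_I\le CALh^s,\qquad|e_1|_{s,I}\le CAL,\qquad\|e_1\|_{(h)}\le CA.\tag{12}$$
If $s>q$, the construction is the one just used for $g$.

If $s\le q$, we first smooth $f$. Let $v=f_{\eta h/4}-J_xf$. By Lemma 2(ii) and (4),
$$h^j\|v^{(j)}\|_I\le CLh^s\eta^{s-q}=CALh^s,\qquad j\le q.$$
Let $Q_1$ be the polynomial that Lemma 4 assigns to $v$. Then $\|Q_1\|_I\le CALh^s$, which gives the first two bounds in (12). On $I$,
$$|e_1|\le|f-f_{\eta h/4}|+|v-Q_1|\le CL\eta^s+CA|P|.$$
By (9) and $L\le1/A$, we get $\|e_1\|_{(h)}\le CL\sqrt n\,\eta^s+CA\le CA$. This proves (12).

Now (10) gives $|Te_1|+|Te_2|\le CA\bar\omega$. The remaining part $m-e_1-e_2$ is a polynomial of degree at most $q$. Its local norm is at most $\lambda+CA$, because $\|m\|_{(h)}\le\lambda+C$. By (11), $|Tm|\le C(\lambda+A)\bar\omega$. This completes the proof of Theorem 2. ∎

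## 4 Examples

### 4.1 Introduction

The examples in this section prove the lower bound in Theorem 1. We take $x=0$. Since $\Pi\ge1$, we may assume that $n$ is large. If $f$ and $g$ belong to classes $F$ and $G$ appearing in (2), then (6) and Lemma 1 give
$$\Pi(X,0)\ge\frac{(Tf-Tg)^2\,\Phi(-\|f-g\|_n/2)}{4\max\{\omega(F),\omega(G)\}^2}.\tag{13}$$

To *spread* the observations over a set $Z$ of at most $C$ points means to divide them among these points as equally as possible. Then $\|m\|_n\le1$ implies $\|m\|_Z\le Cn^{-1/2}$.

Let $Z_1$ be a fixed product grid in $[1/2,1]^d$ with $p+1$ values in each coordinate. A polynomial of degree at most $p$ is determined by its values on $Z_1$. So for $0<\rho\le1$, (4) gives
$$|\partial^\alpha m(0)|\le C\rho^{-|\alpha|}\big(\|m\|_{\rho Z_1}+|m|_s\rho^s\big),\qquad|\alpha|\le q(s).\tag{14}$$
Below, $c_1$ denotes a sufficiently small positive constant.

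### 4.2 The logarithm

This is the argument of Brown and Low (1996), on a design chosen to produce a full factor $\log n$. Let $N=\lfloor\sqrt n\rfloor$ and $\rho=N^{-1/(2b)}$. Put $N$ observations at each point of $\rho Z_1$, and spread the rest over $Z_1$. By (14) and Lemma 1,
$$R(b,1)\le C\rho^{2(b-K)},\qquad R(b,n^{-1/2})\le C/n.$$
The function $g(u)=c_1(\log n)^{1/2}\rho^{b-K}u^k\phi(u)$ belongs to $\Sigma(b,1)$ for large $n$. It satisfies $\|g\|_n^2\le(\log n)/4$ and $Tg\ge cn^{-1/4}$.

Consider an estimator whose worst ratio in (2) is at most $\log n$; for other estimators there is nothing to prove. Then $E_0\widehat T^2\le C(\log n)/n$. The Cauchy–Schwarz inequality, applied with the likelihood ratio, gives
$$|E_g\widehat T|\le(E_0\widehat T^2)^{1/2}e^{\|g\|_n^2/2}=o(n^{-1/4}).$$
So the bias at $g$ is at least $Tg/2$ in absolute value, and the MSE there is at least $c(\log n)R(b,1)$. Hence $\Pi\ge c\log n$.

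### 4.3 A cluster on the line

Let $d=1$ and $a<p$. For $0<\rho\le1/2$ and $0<\eta\le1/4$, let
$$Z=\{\rho(1+j\eta/p):\ j=0,\dots,p\}.$$
Every $m$ with $|m|_s<\infty$ satisfies
$$|Tm|\le C\rho^{-K}\big(|m|_s\rho^s+\eta^{-q(s)}\|m\|_Z\big).\tag{15}$$
To see this, write $J_\rho m$ in powers of $(u-\rho)/(\rho\eta)$. Its coefficients are at most $C\{\|m\|_Z+|m|_s(\rho\eta)^s\}$. Thus $|TJ_\rho m|$ is at most $C\rho^{-K}\eta^{-q(s)}$ times this quantity. Also $|T(m-J_\rho m)|\le C|m|_s\rho^{s-K}$ by (4), and (15) follows.

Define
$$g(u)=c_1(u-\rho)^p,\qquad f(u)=g(u)\,\phi\Big(\frac{u-\rho}{4\rho\eta}\Big).\tag{16}$$
These functions agree on $Z$, and
$$|g|_b=0,\qquad|f|_a\le(\rho\eta)^{p-a},\qquad Tf=0,\qquad|Tg|\ge c\rho^{p-K}.$$

Take $\rho=1/2$, $\eta=n^{-1/(4p-2a)}$ and $L=M=\eta^{p-a}$, and spread the observations over $Z$. Since $n^{-1/2}\eta^{-p}=L$, (15) shows that $\Sigma(a,L)$ and $\Sigma(b,M)$ both have modulus at most $CL$. By (13),
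$$\Pi\ge cL^{-2}=c\,n^{(p-a)/(2p-a)}.$$

### 4.4 Several predictors and two degrees

Let $d\ge2$ and $p\ge1$. A polynomial can now be small at every point of a widely dispersed design. Put
$$P(u)=\prod_{j=1}^p(u_1+\dots+u_d+j),$$
$$Z_0=\{u:\ u_2,\dots,u_d\in\{0,\dots,p\},\ \ u_1+\dots+u_d\in\{-1,\dots,-p\}\}.$$
Then $TP>0$, since $K\le p$. A polynomial of degree at most $p$ that vanishes on $Z_0$ vanishes on each of the $p$ hyperplanes where $P=0$, so it is a constant multiple of $P$.

For $0<\theta\le1$ add the point $z_\theta=(\theta-p-2,\ p+1,\ 0,\dots,0)$. Its second coordinate differs by at least 1 from those of the origin and of all points of $Z_0$. Also $\theta\le P(z_\theta)\le p!\,\theta$.

Write a polynomial $Q$ of degree at most $p$ as $\beta(Q)P+Q_0$, where $\beta(Q)$ is its coefficient of $u_1^p$. On the space of possible $Q_0$, the seminorm $\|\cdot\|_{Z_0}$ is a norm. Hence the coefficients of $Q_0$ are at most $C\|Q\|_{Z_0}$. It follows that
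$$|TQ|\le C\big(|\beta(Q)|+\|Q\|_{Z_0}\big),\qquad|\beta(Q)|\le C\theta^{-1}\|Q\|_{Z_0\cup\{z_\theta\}}.$$

Let $Z=\rho(Z_0\cup\{z_\theta\})$, where $0<\rho\le\rho_0$ and the constant $\rho_0$ is small enough that $Z\subset[-1/4,1/4]^d$. Apply the last display to $Q(u)=J_0m(\rho u)$. For every $m$ with $|m|_s<\infty$, we obtain
$$|Tm|\le C\rho^{-K}\big(|\beta(J_0m)|\rho^p+\|m\|_Z+|m|_s\rho^s\big),\tag{17}$$
$$|Tm|\le C\rho^{-K}\theta^{-1}\big(\|m\|_Z+|m|_s\rho^s\big).\tag{18}$$
Define
$$g(u)=c_1\rho^pP(u/\rho),\qquad f(u)=c_1\rho^pP(z_\theta)\,\phi(u/\rho-z_\theta).\tag{19}$$
These functions agree on $Z$, and
$$|g|_b=0,\qquad|f|_a\le\theta\rho^{p-a},\qquad Tf=0,\qquad Tg\ge c\rho^{p-K}.$$

Now suppose that $a\le p$. Take $\rho=\rho_0$, $\theta=L=n^{-1/4}$ and $M=n^{-1/2}$, and spread the observations over $Z$. For $s=a$ we have $q(a)<p$, so $\beta(J_0m)=0$. Then (17) bounds the modulus of $\Sigma(a,L)$ by $Cn^{-1/4}$. By (18), the modulus of $\Sigma(b,M)$ has the same bound. Hence (13) gives $\Pi\ge c\sqrt n$.

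### 4.5 Several predictors and one degree

Let $d\ge2$ and $1\le p<a<b$. We use the construction of section 4.4 with a small $\rho$ and with
$$L=\rho^{(b-a)/2},\qquad M=1,\qquad\theta=L\rho^{a-p}.$$
Add the distant grid $Z_1$ to the design, and multiply the function $g$ of (19) by $\phi$. Then $f\in\Sigma(a,L)$, $g\in\Sigma(b,1)$, and $f=g$ on $Z\cup Z_1$.

We claim that, if $|m|_a\le L$ or $|m|_b\le1$, then
$$\|m\|_{Z\cup Z_1}\le\rho^b\quad\Longrightarrow\quad|Tm|\le CL\rho^{p-K}.\tag{20}$$
If $|m|_b\le1$, this follows from (18), because $\rho^b/\theta=L\rho^p$. If $|m|_a\le L$, then (14) at scale 1 gives $|\beta(J_0m)|\le CL$. Now (17) applies, because $\rho^b\le L\rho^a\le L\rho^p$. Thus the rougher class learns the leading coefficient from the distant points, and the smoother class learns it from the nearby ones.

Take $\rho=n^{-1/(2b)}$ and spread the observations over $Z\cup Z_1$. Applying (20) to $m/C$ bounds both moduli by $CL\rho^{p-K}$. By (13),
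$$\Pi\ge cL^{-2}=c\,n^{(b-a)/(2b)}.$$
Sections 4.2–4.5 cover all cases of (3), so Theorem 1 is proved. ∎

### 4.6 Summary

Table 1 lists some instances of Theorem 1.

Table 1: *Order of the worst-case price, for any derivative of order $K<a$.*

| $[a,b]$ | Degrees | $d=1$ | $d\ge2$ |
|---|---|---|---|
| $[1/2,1]$ | 0 | $\log n$ | $\log n$ |
| $[3/2,2]$ | 1 | $\log n$ | $n^{1/8}$ |
| $[1,2]$ | 0, 1 | $\log n$ | $n^{1/2}$ |
| $[1,3]$ | 0, 1, 2 | $n^{1/3}$ | $n^{1/2}$ |
| $[2,4]$ | 1, 2, 3 | $n^{1/4}$ | $n^{1/2}$ |

In sections 4.3 and 4.4 the benchmark is met by ordinary polynomial fits, that is, by local fits with infinite bandwidth. The next result therefore bears directly on choosing the degree from the data.

**Theorem 3** *Suppose that $d=1$ and $a<p$, or that $d\ge2$ and $a\le p$. Let $x=0$. For large $n$ there are a design and $L,M\in(0,1]$ such that:*

*(i) the least-squares fit of degree $q(a)$ has MSE at most $Cn^{-\gamma}$ throughout $\Sigma(a,L)$;*

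*(ii) the least-squares fit of degree $p$ has MSE at most $Cn^{-\gamma}$ throughout $\Sigma(b,M)$;*

*(iii) every estimator has MSE at least $c$ at some function in one of these two classes.*

*Proof.* Use the designs and constants of sections 4.3 and 4.4. Part (iii) is (6).

For $s\in\{a,b\}$ let $\widehat Q$ be the fit of degree $q(s)$. Average the errors at each point of $Z$, and let $\bar\epsilon$ be the largest of these averages in absolute value, so that $E\bar\epsilon^2\le C/n$. Least squares is a projection, and the points of $Z$ have comparable multiplicities. Hence, for every polynomial $Q$ of degree at most $q(s)$,
$$\|m-\widehat Q\|_Z\le C(\|m-Q\|_Z+\bar\epsilon).$$
A Taylor polynomial makes $\|m-Q\|_Z$ at most $C|m|_s\eta^s$ in section 4.3, and at most $C|m|_s$ in section 4.4. Now apply (15), (17) or (18), as before, to $m-\widehat Q$, which has the same seminorm as $m$. This gives (i) and (ii). ∎

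## 5 Further Topics

### 5.1 Sampling from a fixed density

The designs of section 4 have ties and change with $n$. Neither feature is needed for a polynomial price.

**Theorem 4** *If $\gamma>0$, there are a bounded density on $D$, a number $\varepsilon>0$ and a sequence $n_j\to\infty$ with the following property. For samples of size $n_j$ from this density, $P\{\Pi(X,0)\ge n_j^{\varepsilon}\}\to1$.*

*Proof.* We first make the examples compactly supported. Let $r>0$ be small.

If $d\ge2$, we may assume that $p<a<b$, since raising $a$ can only lower the price. Use the functions and design points of section 4.5 with $\rho=r$, and put $\tau=(b-a)/2$. If $d=1$, use those of section 4.3 with $\rho=\eta=r$, multiplying $g$ in (16) by $\phi$. In this case put $L=r^{2(p-a)}$ and $\tau=\min(p-a,b-p)$.

Now shrink the example. Let $Z_r$ be $r$ times its set of design points, and put
$$f_r=r^bf(\cdot/r),\qquad g_r=r^bg(\cdot/r),\qquad L_r=r^{b-a}L.$$
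Then $f_r\in\Sigma(a,L_r)$ and $g_r\in\Sigma(b,1)$. These functions vanish outside $[-r,r]^d$ and agree on $Z_r$. The set $Z_r$ lies in $[-r,r]^d$, at distance at least $cr^2$ from the origin. Applying (20) or (15) to $r^{-b}m(r\,\cdot)$ shows that, for $m$ in either class,
$$\|m\|_{Z_r}\le r^{3b}\quad\Longrightarrow\quad|Tm|\le Cr^\tau|Tf_r-Tg_r|.\tag{21}$$

Let $U_r$ be the union of the cubes of side $\delta_r=r^{3b/\min(a,1)}$ centered at the points of $Z_r$. Since $b>1$, these cubes are at a positive distance from the origin. By Lemma 2(i), a function in either class varies by at most $Cr^{3b}$ on each cube.

Put $n_j=\lceil r_j^{-6b}\delta_{r_j}^{-d}\rceil$, and choose $r_j\downarrow0$ so quickly that
$$U_{r_i}\cap[-r_j,r_j]^d=\emptyset\quad(i<j),\qquad n_j\sum_{i>j}\operatorname{vol}(U_{r_i})\to0.$$
Take the uniform density on $\bigcup_jU_{r_j}$. From here on, constants may depend on this density.

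With probability tending to 1, a sample of size $n_j$ puts between $cr_j^{-6b}$ and $Cr_j^{-6b}$ points in each cube of $U_{r_j}$, and none in any later $U_{r_i}$. Work on this event, and write $r=r_j$. Then $\|f_r-g_r\|_n\le C$. Moreover, a function $m$ in either class with $\|m\|_n\le1$ has $\|m\|_{Z_r}\le Cr^{3b}$. By (21), applied to $m/C$, both moduli are at most $Cr^\tau|Tf_r-Tg_r|$. So (13) gives $\Pi\ge cr_j^{-2\tau}$, which eventually exceeds a fixed positive power of $n_j$. ∎

This construction does not attain the exponent $\gamma$, and we have not determined the best exponent for a fixed density.

### 5.2 The role of the Hölder constant

It is essential that $L$ may be small. If (2) is restricted to $L\ge L_0$, then Lemma 2(i) gives $F+G\subset CL_0^{-1}F$ in Theorem 2. The argument of section 2 then bounds the price by $C(\log n+L_0^{-2})$ on every design. For this reason the powers of $n$ cannot be seen in asymptotics that hold the Hölder constants fixed.

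The polynomial price does not depend on defining the classes by a seminorm. The functions $f_r$ and $g_r$ vanish near the boundary of $D$, so their lower derivatives are bounded by a constant times their seminorms. After multiplication by a small constant, they lie in the balls of radius $L_r$ and $1$ for the full Hölder norms. These balls are contained in our classes, so their moduli are no larger. Theorem 4 therefore holds for them as well.

## 6 Conclusions

For pointwise estimation with normal errors, the worst-case price of not knowing the Hölder exponent and constant has order $\log n+n^\gamma$, with $\gamma$ given by (3). No extension of EBBS can do better on all designs, whether it selects the bandwidth, the degree, a ridge parameter or all three. When $\gamma>0$, a logarithmic guarantee needs a further restriction, such as regularity of the design or a lower bound on the Hölder constant.

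The estimator that attains the bound selects among optimized linear estimates, and we make no claim about its computational cost. It would be useful to know for which designs a rule as simple as EBBS comes close to the price $\Pi(X,x)$ of the design at hand.
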